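# Selecting Data to Clean for Rare Surprises: Hardness Beyond Normal Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a fact-checker can choose values to clean in order to maximize the probability of countering a claim. Sintos, Agarwal and Yang gave a constant-factor approximation for linear claims with independent, centered normal errors, provided that the optimal probability OPT exceeds 0.05. We ask how far this guarantee extends to other errors and to rarer surprises.

Our results concern a claim that is a sum, unit cleaning costs, and independent errors with explicitly listed finite supports. In this setting, uncertainty is minimized by sorting. We show that maximizing surprise is NP-hard to approximate within $(\ln(1/\mathrm{OPT}))^{1-\varepsilon}$, and within $N^{1/2-\varepsilon}$ on inputs of $N$ bits, even for symmetric errors. Under the Exponential Time Hypothesis, no polynomial-time algorithm achieves a constant factor even if $\mathrm{OPT}\ge p(n)$, where $n$ is the number of values and $p$ is any computable function that decreases to zero. In the other direction, the value OPT can be estimated within $N^{O(\log n)}$ in polynomial time.

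## 1 Introduction

A fact-checker who doubts a claim can rarely verify every number behind it. Sintos, Agarwal and Yang [1] formalized two ways of spending a limited budget. MinVar cleans the values that leave the least expected variance. MaxPr cleans the values that are most likely to produce a counterargument.

For linear claims with independent, centered normal errors, both goals lead to the same knapsack problem. This yields a constant-factor approximation for MaxPr when $\mathrm{OPT}>0.05$ [1, Lemma 3.3]. Their approximation scheme for MinVar with linear claims needs neither normality nor a condition on the optimum. One might hope that MaxPr can do without them too. The following example suggests why it cannot.

**Example 1.** A claim reports the total number of crimes in three counties. To counter it, the total must drop by at least 10, and we can afford to check two counties. Each reported count is usually correct, but may be off in either direction by one of the following amounts.

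| County | A | B | C |
|---|---|---|---|
| Possible sizes of the error | 6, 7, 9 | 1, 3, 4 | 1, 2, 5 |

Errors are independent. An error of size $x$ in a given direction has probability $\beta^x$, where $\beta$ is small.

MinVar cleans B and C, which can never counter the claim. Cleaning A and C succeeds with probability about $\beta^{10}$, through $9+1$. Cleaning A and B succeeds with probability about $3\beta^{10}$, through $6+4$, $7+3$ and $9+1$. Overshooting the threshold is too unlikely to matter, so the objective counts the ways in which the chosen errors fit together exactly.

We turn this counting effect into a general reduction.

**Our contributions.** All three results below concern a sum claim, unit costs, and independent errors with explicitly listed finite supports. There are $n$ objects, the input has $N$ bits, and $L=2+\ln(1/\mathrm{OPT})$.

- **Rare surprises (Theorem 3.3).** For every $\varepsilon>0$, MaxPr is NP-hard to approximate within $L^{1-\varepsilon}$, and within $N^{1/2-\varepsilon}$. This holds even if every error is symmetric about zero.
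- **Slightly rare surprises (Theorem 3.5).** Under the Exponential Time Hypothesis (ETH), there is no constant-factor approximation for symmetric errors even when $\mathrm{OPT}\ge p(n)$, for any computable $p$ that decreases to zero. So an extension of the guarantee of [1] to these errors cannot replace 0.05 even by $1/\log\log n$.
- **A limit to the hardness (Theorem 3.7).** The value OPT can be estimated within $(nL)^{O(\log n)}$ in polynomial time. Thus, unless P = NP, the best additive error with which $\ln(1/\mathrm{OPT})$ can be efficiently computed lies between $\Omega(\log N)$ and $O(\log^2N)$.

The two lower bounds are the main results. We know of no earlier hardness of approximation for this problem with unit costs.

## 2 Model

### 2.1 Problem Definition

We follow [1]. Object $i$ has a current value $u_i$ and a random true value $X_i$. Given a query function $f$, a threshold $\tau\ge0$ and a budget $C$, MaxPr asks for a set $T$ of cost at most $C$ that maximizes

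$$P(T)=\Pr[\,f(\mathbf X)<f(\mathbf u)-\tau \mid X_i=u_i\text{ for all }i\notin T\,].$$

We call an instance **plain** if:

- $f(\mathbf X)=\sum_iX_i$;
- every object has cost 1;
- the $X_i$ are independent, and each is given as a finite list of rational values and probabilities, written in binary.

Write $Y_i=u_i-X_i$ for the errors. A plain instance asks for

$$\mathrm{OPT}=\max_{|T|\le C}P(T),\qquad P(T)=\Pr\Big[\sum_{i\in T}Y_i>\tau\Big].$$

It is **symmetric** if each $Y_i$ has the same law as $-Y_i$.

Whether $\mathrm{OPT}>0$ can be decided by sorting the objects by their largest possible error, so we assume $\mathrm{OPT}>0$. Then $\mathrm{OPT}\ge2^{-N}$, and hence $L=O(N)$.

A **$\rho$-approximation** returns either a feasible $T$ with $P(T)\ge\mathrm{OPT}/\rho$ or a number in $[\mathrm{OPT}/\rho,\mathrm{OPT}]$. Our lower bounds apply to both kinds of output. All algorithms are deterministic.

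**Discussion.** With arbitrary costs, deciding whether $\mathrm{OPT}>0$ already contains Knapsack, and inapproximability is immediate. Unit costs remove this obstacle. Evaluating the objective is not an obstacle either, since $P(T)$ has a fully polynomial approximation scheme for any given $T$ [2]. The difficulty we exhibit lies in choosing $T$.

### 2.2 Application in Fact Checking

A plain instance arises from the claim $\sum_iX_i$ when its only perturbation is the claim itself. The bias of the claim then differs from $f$ by a constant. MinVar is solved exactly by cleaning the $C$ objects of largest variance [1, Lemma 3.1].

**Normal errors.** For independent, centered normal errors, rarity does little harm. Let $x$ be $\tau$ divided by the largest standard deviation of a feasible sum, so that $x^2\le2L$. A $(1-\gamma)$-approximate knapsack solution, with $\gamma\le1/2$, replaces $x$ by at most $(1+\gamma)x$. The normal hazard rate at $s\ge0$ is at most $s+1$, so the probability drops by a factor of at most $\exp(O(\gamma L))$. Precision $\gamma=1/L$ therefore suffices for a constant factor.

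**Dependent errors.** Theorem 3.9 of [1] states that the two objectives also agree for correlated normal errors. That extension does not hold.

Take a normal vector centered at $\mathbf u$ in which $X_1$ has variance 2 and is independent of the rest, while $X_2,X_3$ have variance 1 and covariance $1/2$. Let $f$ be the sum, with unit costs, $C=1$ and $\tau>0$. Cleaning $X_1$ removes variance 2, and cleaning $X_2$ removes $9/4$, so MinVar rejects $X_1$. Given the other values, the three variances are $2$, $3/4$ and $3/4$, so MaxPr must choose $X_1$. We consider only independent errors from here on.

## 3 Limits of Approximation

Section 3.1 shows that MaxPr can count the satisfied inequalities of a linear system. Sections 3.2 and 3.3 apply this to two different systems, and Section 3.4 gives the upper bound. The proofs are in the appendix.

### 3.1 Counting Inequalities with One Threshold

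An instance of **MaxIneq** consists of an integer matrix $(a_{ie})$ with rows $i\in[h]$ and columns $e\in[m]$, integer thresholds $\theta_e$, and an integer $1\le k\le h$. For a set $S$ of exactly $k$ rows, let

$$\mathrm{sat}(S)=\Big|\Big\{e:\sum_{i\in S}a_{ie}\ge\theta_e\Big\}\Big|.$$

Let $\mathrm{sat}^*$ be the maximum over all such $S$.

We make each row an object, whose error picks a column at random. The errors are independent, so different objects pick unrelated columns. We need the likeliest surprises to be those in which they all pick the same one. For this we use Behrend's construction [3].

**Lemma 3.1 (Behrend).** Let $k,D,R$ be positive integers with $m\le R^D$, and let $Q=Dk^DR^{D+2}$. In time polynomial in $Q$, one can find distinct integers $c_1,\dots,c_m\in[0,Q]$ such that

$$c_{e_1}+\dots+c_{e_k}=k\,c_{e_0}\quad\Longrightarrow\quad e_1=\dots=e_k=e_0 .$$

**The construction.** Let $a_{\max}$ be the largest of all $|a_{ie}|$ and $|\theta_e|$. Set

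$$H=kQ+1,\qquad \Lambda=(k+2)(H+Q),\qquad B=(k+1)a_{\max}+1,\qquad \beta=(2m+1)^{-(k+1)}.$$

There is one object for each row $i\in[h]$, and an *anchor* object $0$. For each column $e$, every object has a *level* $\ell_{ie}$ and a *size* $v_{ie}$:

$$\begin{aligned}
\ell_{ie}&=H+c_e, & v_{ie}&=B\ell_{ie}+a_{ie}\qquad(i\in[h]),\\
\ell_{0e}&=\Lambda-k(H+c_e), & v_{0e}&=B\ell_{0e}-\theta_e .
\end{aligned}$$

The error $Y_i$ takes each of the values $v_{ie}$ and $-v_{ie}$ with probability $\beta^{\ell_{ie}}$. With the remaining probability it is 0. The budget is $C=k+1$, and the threshold is $\tau=B\Lambda-\frac12$.

If $T$ consists of the anchor and a set $S$ of $k$ rows, put $\mathrm{sat}(T)=\mathrm{sat}(S)$. For every other feasible $T$, put $\mathrm{sat}(T)=0$.

**Lemma 3.2.** The construction gives a symmetric plain instance, in time polynomial in $Q$ and the size of the MaxIneq instance. Let $p_0=\beta^\Lambda$. Then:

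1. $\ln(1/p_0)\le(k+2)^3Q\ln(2m+1)$, and every support point has probability at least $p_0$.
2. Every feasible $T$ satisfies
$$p_0\cdot\mathrm{sat}(T)\le P(T)\le p_0\cdot(\mathrm{sat}(T)+1).$$
3. If $s_0\ge0$ and $s_1>\rho(s_0+1)$, then a $\rho$-approximation for this instance distinguishes $\mathrm{sat}^*\ge s_1$ from $\mathrm{sat}^*\le s_0$.

Two features of $p_0$ drive the results. When $k$ is a small power of $m$, we can make $\ln(1/p_0)$ almost linear in $m$. Also, $p_0$ depends neither on the number of rows nor on the size of the entries.

### 3.2 Rare Surprises

The first feature lets a gap of nearly $m$ in MaxIneq become a gap of nearly $L$ in MaxPr. We obtain such a gap from a power of an Independent Set instance.

**Theorem 3.3.** Let $0<\varepsilon<1/2$. Unless P = NP, MaxPr on symmetric plain instances has no polynomial-time approximation with ratio

$$\max\{L^{1-\varepsilon},\,N^{1/2-\varepsilon}\}.$$

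### 3.3 Slightly Rare Surprises

In Theorem 3.3, OPT is exponentially small in a power of $N$. A fact-checker would hardly pursue such odds. The second feature of $p_0$ lets us remove this limitation: we keep $k$ and $m$ tiny and put the difficulty into the number of rows.

A **Label Cover** instance is a simple bipartite graph with a nonempty label set for each vertex. Each edge $e=(u,v)$ has a map $\varphi_e$ from the labels of its left end $u$ to the labels of its right end $v$. A labeling satisfies $e$ if $\varphi_e$ sends the label of $u$ to the label of $v$. The *value* of the instance is the largest fraction of edges satisfied by one labeling.

A linear inequality does not directly test whether two labels are equal. Instead, we test whether $u$ proposes the *largest* label among all those proposed for $v$.

**Lemma 3.4.** Take a left-regular Label Cover instance with $k$ left vertices and $m$ edges. In polynomial time one can build a MaxIneq instance with the same $k$ and $m$ such that:

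- if the value is 1, then $\mathrm{sat}^*=m$;
- if the value is at most $\delta>0$, then $\mathrm{sat}^*\le2\sqrt\delta\,m$.

Label Cover with few vertices and many labels is hard under ETH, by the parameterized inapproximability theorem of Guruswami, Lin, Ren, Sun and Wu [4]. This gives the following.

**Theorem 3.5.** Assume ETH. Let $\rho\ge1$ be a constant, and let $p:\mathbb N\to\mathbb Q\cap(0,1]$ be computable and non-increasing, with $p(n)\to0$. Then MaxPr has no polynomial-time $\rho$-approximation on symmetric plain instances with $\mathrm{OPT}\ge p(n)$. This holds even if every support point has probability at least $p(n)$.

### 3.4 An Upper Bound

Finally, we show that the polynomial gap of Theorem 3.3 cannot be raised beyond a quasi-polynomial one unless P = NP.

A *policy* examines the objects in index order. It decides whether to clean each one from the errors revealed so far, and cleans at most $C$ of them. It wins if the revealed errors sum to more than $\tau$. Let $V$ be the largest winning probability of a policy. Then $V\ge\mathrm{OPT}$, and $V$ can be approximated by dynamic programming.

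**Lemma 3.6.** Consider a plain instance with $n=2^r$ objects, where $r\ge1$. Let $K=1+\lceil rL\rceil$. Then $V\le3(nK)^r\cdot\mathrm{OPT}$.

**Theorem 3.7.** For plain instances with $n\ge2$, the value OPT can be estimated within a factor $(nL)^{O(\log n)}\le N^{O(\log n)}$ in polynomial time.

This algorithm returns a number. We do not claim that it finds a set to clean.

## 4 Related Work

MaxPr was introduced in [1], which derives NP-hardness of the exact problem from Knapsack. That argument uses non-uniform costs and does not rule out an approximation scheme. For errors that are not normal, [1] proposes a greedy heuristic without a guarantee.

Selecting random variables to control a tail probability is also studied in stochastic optimization. Kleinberg, Rabani and Tardos [5] showed that computing such a probability exactly is #P-hard. Li and Deshpande [6] and Li and Yuan [7] gave additive approximations that relax the threshold. De [8] kept the threshold exact for the chance-constrained knapsack problem with several classes of distributions, again with additive error in the probability. He noted that he knew of no formal hardness results beyond those inherited from deterministic Knapsack. Additive guarantees say little about rare events, which are our subject. Related expectation objectives, such as the expected sum of the top $k$ values, do have multiplicative approximation schemes [9].

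Several of our tools come from elsewhere. Behrend's sets were used to enforce consistency in reductions to $k$-SUM and Subset Sum [10, 11]. We use them to force agreement among independent random errors. MaxIneq is a variant of the maximum feasible subsystem problem, and our inequality for a single vertex follows Amaldi and Kann [12]. Amplifying an Independent Set gap by taking tuples is standard [13].

The dynamic program of Theorem 3.7 uses the usual rounding of monotone step functions [14, 15]. The splicing of runs in Lemma 3.6 resembles the crossover dynamics of [16].

## 5 Conclusion and Future Work

For independent, centered normal errors and linear claims, minimizing uncertainty and maximizing surprise are the same problem. For independent symmetric errors with finite supports, they have very different complexity, even with unit costs. The first is solved by sorting. Under ETH, the second has no constant-factor approximation once the probability of a surprise is allowed to tend to zero.

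We have not determined the exact approximation threshold: a gap remains between $L^{1-\varepsilon}$ and $(nL)^{O(\log n)}$. Our hard instances also use supports that grow with the input. It would be interesting to know whether the lower bounds persist when each value is either correct or off by one known amount.

## 6 Appendix

### 6.1 Missing proofs for the reduction

**Proof of Lemma 3.1.** Choose distinct vectors $x^1,\dots,x^m\in\{0,\dots,R-1\}^D$. Let $b=kR$ and

$$c_e=\sum_{j=1}^Dx^e_j\,b^{j-1}+\|x^e\|^2\,b^D .$$

Then $c_e\le(1+D(R-1)^2)b^D\le Q$, and the $c_e$ are distinct.

When $k$ of these numbers are added in base $b$, the lowest $D$ digits produce no carry. So the assumed equation gives $\sum_{j=1}^kx^{e_j}=kx^{e_0}$ and $\sum_{j=1}^k\|x^{e_j}\|^2=k\|x^{e_0}\|^2$. Expanding the squares, we get $\sum_{j=1}^k\|x^{e_j}-x^{e_0}\|^2=0$. ∎

**Proof of Lemma 3.2.** All levels are integers in $[1,\Lambda]$, and the levels of each object are distinct. Since $a_{\max}<B/2$, the sizes of each object are positive and distinct. Its nonzero values have total probability at most $2m\beta<1/2$. So the laws are well defined and symmetric, and every support point has probability at least $p_0$.

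We have $\Lambda\le(k+2)^2Q$ and $\ln(1/p_0)=\Lambda(k+1)\ln(2m+1)$. This proves part 1. Every probability is an integer multiple of $p_0$, which gives the running time.

For part 2, fix a feasible $T$. An *outcome* assigns to each object of $T$ either zero or a column and a sign. There are at most $(2m+1)^{k+1}=1/\beta$ outcomes.

Given an outcome, let $\lambda$ be the sum of the levels of its nonzero objects. Let $\lambda'\le\lambda$ be the same sum taken with signs. The outcome has probability at most $\beta^\lambda$. Its errors sum to at most

$$B\lambda'+(k+1)a_{\max}=B\lambda'+B-1 .$$

Exceeding $\tau$ therefore requires $\lambda'\ge\Lambda$. This leaves two cases.

*Case 1: $\lambda\ge\Lambda+1$.* These outcomes have total probability at most $\beta^{-1}\beta^{\Lambda+1}=p_0$.

*Case 2: $\lambda=\lambda'=\Lambda$.* All signs are positive. The anchor must be in $T$ and be nonzero, since otherwise $\lambda\le(k+1)(H+Q)<\Lambda$. Let its column be $e_0$. Let the other nonzero objects have columns $e_1,\dots,e_j$, where $j\le k$. The equation $\lambda=\Lambda$ reads

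$$jH+c_{e_1}+\dots+c_{e_j}=kH+k\,c_{e_0}.$$

If $j<k$, the left side is at most $(k-1)H+kQ<kH$. So $j=k$, and Lemma 3.1 gives $e_1=\dots=e_k=e_0$.

Thus Case 2 occurs only when $T$ consists of the anchor and a set $S$ of $k$ rows. It then contains exactly one outcome for each column $e$. No object of $T$ is zero in that outcome, so its probability is exactly $\beta^\Lambda=p_0$. Its errors sum to

$$B\Lambda+\sum_{i\in S}a_{ie}-\theta_e ,$$

which exceeds $\tau$ exactly when column $e$ is satisfied. Case 2 therefore contributes $p_0\cdot\mathrm{sat}(T)$ to $P(T)$. This proves part 2.

For part 3, first suppose that $\mathrm{sat}^*\le s_0$. Then every returned number is at most $p_0(s_0+1)$, and every returned set has $\mathrm{sat}(T)\le s_0$.

Now suppose that $\mathrm{sat}^*\ge s_1$. Then $\mathrm{OPT}/\rho>p_0(s_0+1)$. A returned number exceeds $p_0(s_0+1)$. By part 2, a returned set has $\mathrm{sat}(T)>s_0$, which can be checked directly. ∎

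### 6.2 Missing proofs for the lower bounds

**Proof of Theorem 3.3.** We use the following result [17, 18]. For every $\delta>0$, it is NP-hard to distinguish $g$-vertex graphs with independence number $\alpha\ge g^{1-\delta}$ from those with $\alpha\le g^\delta$.

Choose a constant $D$ so large that $d=D^2$ satisfies

$$d-3\ \ge\ \max\Big\{(1-\varepsilon)(d+3D+4),\ \big(\tfrac12-\varepsilon\big)(2d+3D+6)\Big\}.$$

Take $\delta=1/d$. We may assume that $g$ is large in terms of $D$.

The MaxIneq instance has one row for each vertex and $g$ dummy rows, and $k=g$. For a vertex $w$, let $z_w$ be the vector that is $+1$ at $w$, $-1$ at the neighbors of $w$, and 0 on all other rows. There is one column for each $d$-tuple $(w_1,\dots,w_d)$ of vertices. The column equals $z_{w_1}+\dots+z_{w_d}$, and its threshold is $d$. So $m=g^d$.

The sum of $z_w$ over a set $S$ is at most 1. Equality holds exactly when $w\in S$ and no neighbor of $w$ is in $S$. Let $I(S)$ be the set of such vertices $w$. Then $\mathrm{sat}(S)=|I(S)|^d$.

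The set $I(S)$ is independent. Conversely, every independent set equals $I(S)$ once it is padded with dummy rows to form $S$. Hence $\mathrm{sat}^*=\alpha^d$, and it is NP-hard to distinguish $\mathrm{sat}^*\ge g^{d-1}$ from $\mathrm{sat}^*\le g$.

Apply Lemma 3.2 with $R=g^D$. Then $Q=Dg^{d+3D}$, so the reduction takes polynomial time. Since $\mathrm{sat}^*\ge1$, we have $\mathrm{OPT}\ge p_0$. Part 1 of the lemma gives

$$L\le2+\ln(1/p_0)\le g^{d+3D+4}.$$

The instance has $(2g+1)(2m+1)$ support points. Each takes $O(g^{d+3D+4})$ bits, so $N\le g^{2d+3D+6}$.

By the choice of $D$, the ratio in the theorem is at most $g^{d-3}$ on these instances. Since $g^{d-1}>g^{d-3}(g+1)$, part 3 of Lemma 3.2 completes the proof. ∎

**Proof of Lemma 3.4.** Number the labels of each right vertex $1,2,\dots$, and let $M=k^2+1$. There is one row $(u',\sigma)$ for each left vertex $u'$ and each label $\sigma$ of $u'$. There is one column for each edge $e=(u,v)$, with threshold 1 and entries

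$$a_{(u',\sigma),e}=\begin{cases}
k\,M^{\varphi_e(\sigma)}&\text{if }u'=u,\\
-M^{\varphi_{(u',v)}(\sigma)}&\text{if }u'\ne u\text{ and }u'\text{ is adjacent to }v,\\
0&\text{otherwise.}
\end{cases}$$

These entries have polynomially many bits.

Suppose that a labeling satisfies every edge. Let $S$ consist of the $k$ left vertices with their labels. If $v$ has label $b$, then column $(u,v)$ sums to at least $kM^b-(k-1)M^b\ge1$. So $\mathrm{sat}(S)=m$.

Now suppose that the value is at most $\delta$, and let $S$ be any set of $k$ rows. Say that a row $(u,\sigma)\in S$ *proposes* the label $\varphi_{(u,v)}(\sigma)$ to each neighbor $v$ of $u$. Let $b_v$ be the largest label proposed to $v$, or an arbitrary label if there is no proposal.

We claim that if column $(u,v)$ is satisfied, then some row of $u$ in $S$ proposes $b_v$. The column has a positive sum, so $S$ contains a row of $u$. If none of these rows proposes $b_v$, they contribute at most $k\cdot kM^{b_v-1}<M^{b_v}$ in total. Some other row then contributes $-M^{b_v}$, which makes the sum negative. This proves the claim.

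Call a left vertex *crowded* if it has more than $1/\sqrt\delta$ rows in $S$. At most $\sqrt\delta\,k$ vertices are crowded. By left-regularity, they meet at most $\sqrt\delta\,m$ edges.

Label each right vertex $v$ by $b_v$. Label each left vertex by a uniformly random one of its rows in $S$, or arbitrarily if it has none. By the claim, the edge of a satisfied column with an uncrowded left end is satisfied with probability at least $\sqrt\delta$. No labeling satisfies more than $\delta m$ edges, so there are at most $\sqrt\delta\,m$ such columns. In total, $\mathrm{sat}(S)\le2\sqrt\delta\,m$. ∎

**Proof of Theorem 3.5.** We use two published results.

- **Parameterized inapproximability** [4, Theorem 1.2]. Consider constraint systems on $q$ variables over an alphabet given in the input, where each constraint involves two distinct variables. Under ETH there is a constant $\eta>0$ with the following property. For no computable $F$ can an algorithm with running time $F(q)\cdot(\text{input size})^{O(1)}$ distinguish satisfiable systems from those in which every assignment violates at least an $\eta$ fraction of the constraints.
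- **Parallel repetition** [19]. There is an absolute constant $c>0$ such that if a Label Cover instance has value at most $1-\gamma$, its $t$-fold product has value at most $(1-\gamma/2)^{c\gamma t}$. This bound does not depend on the number of labels.

Start from such a constraint system. If a pair of variables carries a fraction $w$ of the constraints, replace those constraints by $\lceil wq^2\rceil$ copies of their conjunction. This leaves at most $2q^2$ constraints. It preserves satisfiability and keeps a gap of at least $\eta/2$. We may assume that each constraint is satisfiable on its own, since otherwise we reject.

Form a Label Cover instance with the constraints on the left and the variables on the right. A constraint is labeled by one of its satisfying pairs, which projects to its two variables. The value is either 1 or at most $1-\eta/4$.

Fix $\delta>0$ with $4\rho\sqrt\delta<1$. For a large enough constant $t$, the $t$-fold product has value either 1 or at most $\delta$. Its graph is simple and left-regular, with $k\le(2q^2)^t$ left vertices and $m=2^tk\ge1/\sqrt\delta$ edges.

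Apply Lemma 3.4, and add one zero column with threshold 0. Now $\mathrm{sat}^*\ge1$ always, and either

$$\mathrm{sat}^*\ge s_1:=m\qquad\text{or}\qquad\mathrm{sat}^*\le s_0:=2\sqrt\delta\,m+1 .$$

Moreover, $\rho(s_0+1)\le4\rho\sqrt\delta\,m<s_1$.

Apply Lemma 3.2 to these $m+1$ columns, with $D=1$ and $R=m+1$. Both OPT and the probability of every support point are at least $p_0$, which depends only on $k$ and $m$.

Compute the least $n_0$ with $p(n_0)\le p_0$. It is bounded by a computable function of $q$. Add objects whose error is identically zero until $n\ge n_0$. They have no effect on $P$, so Lemma 3.2 still holds. The instance now meets all the conditions of the theorem.

By part 3 of Lemma 3.2, a polynomial-time $\rho$-approximation would decide the original gap problem in time $F(q)\cdot(\text{input size})^{O(1)}$ for a computable $F$. This contradicts ETH. ∎

### 6.3 Missing proofs for the upper bound

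**Proof of Lemma 3.6.** Let $\mu_i^1$ be the law of $Y_i$, and let $\mu_i^0$ be the point mass at 0. A *run* is a sequence $z$ of pairs $z_i=(t_i,y_i)$, where $t_i\in\{0,1\}$ and $y_i$ lies in the support of $\mu_i^{t_i}$. It is *winning* if $\sum_it_i\le C$ and $\sum_iy_i>\tau$.

For a random run and a random variable $G$ that determines $t_i$, define

$$d_i(G)=\mathbf E\,\mathrm{KL}\big(\mathrm{law}(y_i\mid G)\,\big\|\,\mu_i^{t_i}\big)=\mathbf E\ln\frac1{\mu_i^{t_i}(y_i)}-\mathrm H(y_i\mid G).$$

Here $\mathrm H$ is entropy in nats. Conditioning on more information can only increase $d_i$.

For $0\le j\le r$, cut $[n]$ into consecutive *$j$-blocks* of length $2^j$. Let $F_i^j(z)$ consist of $z_1,\dots,z_{i-1}$ and all decisions $t_{i'}$ in the $j$-block of $i$. Note that $F_{i+1}^j$ determines both $F_i^j$ and $y_i$. For a distribution $\pi$ on winning runs, let

$$\Gamma_j(\pi)=\sum_{i=1}^nd_i(F_i^j).$$

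*The two ends.* Let $\pi_0$ be the law of the run of an optimal deterministic policy, conditioned on winning. Each $t_i$ is a function of the past, so

$$\prod_i\pi_0(y_i\mid F_i^0)=\pi_0(z)=V^{-1}\prod_i\mu_i^{t_i}(y_i).$$

Hence $\Gamma_0(\pi_0)=\ln(1/V)$.

For any $\pi$, the chain rule shows that $\Gamma_r(\pi)$ is the expected divergence of $\mathrm{law}(y\mid t)$ from $\prod_i\mu_i^{t_i}$. The former is supported on an event that has probability at most OPT under the latter. Hence $\Gamma_r(\pi)\ge\ln(1/\mathrm{OPT})$.

*One step.* Given $\pi$ and $j<r$, we construct a distribution $\pi'$ on winning runs with

$$\Gamma_{j+1}(\pi')\le\frac K{K-1}\big(\Gamma_j(\pi)+\ln(nK)\big).\tag{1}$$

Let $J$ be the union of the first halves of all $(j+1)$-blocks. For $z\sim\pi$, let $\kappa=\sum_{i\in J}t_i$ and $s=\sum_{i\in J}y_i$.

For each value of $\kappa$, order the runs by $s$ and cut their conditional distribution into $K$ consecutive bins of equal probability. Atoms are split at random where necessary. Let $w\in[K]$ be the bin, and let $W=(\kappa,w)$. Since $\kappa$ takes at most $n/2+1\le n$ values, $\mathrm H(W)\le\ln(nK)$.

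To sample from $\pi'$, draw $\kappa$ from its law and draw $b$ uniformly from $[K-1]$. Then independently draw

$$z^+\sim\pi(\,\cdot\mid\kappa,\,w=b+1),\qquad z^-\sim\pi(\,\cdot\mid\kappa,\,w=b).$$

Let $z'$ agree with $z^+$ on $J$ and with $z^-$ elsewhere. It cleans as many objects as $z^-$, and its sum is at least that of $z^-$. So $z'$ is winning.

Fix $i\in J$. The variable $F_i^{j+1}(z')$ is a function of $G=(\kappa,b,F_i^j(z^+),z^-)$. So the $i$-th term of $\Gamma_{j+1}(\pi')$ is at most $d_i(G)$. By conditional independence, dropping $z^-$ from $G$ does not change $d_i(G)$.

The law of $((\kappa,b+1),z^+)$ is the law of $(W,z)$ conditioned on $w\ne1$. This event is determined by $W$ and has probability $1-1/K$. Divergences are nonnegative, so

$$d_i(G)\le\frac K{K-1}\,d_i(F_i^j,W),$$

where the right side is computed under $\pi$. For $i\notin J$ the same bound holds, by exchanging $z^+$ with $z^-$ and conditioning on $w\ne K$.

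Finally,

$$\sum_id_i(F_i^j,W)-\Gamma_j(\pi)=\sum_i\big[\mathrm H(W\mid F_i^j)-\mathrm H(W\mid F_i^j,y_i)\big]\le\mathrm H(W).$$

The inequality follows by telescoping, since $\mathrm H(W\mid F_i^j,y_i)\ge\mathrm H(W\mid F_{i+1}^j)$ for $i<n$. This proves (1).

*Iteration.* Applying (1) for $j=0,\dots,r-1$, starting from $\pi_0$, gives

$$\Big(1-\frac1K\Big)^r\ln\frac1{\mathrm{OPT}}\le\ln\frac1V+r\ln(nK).$$

The left side is at least $\ln(1/\mathrm{OPT})-rL/K\ge\ln(1/\mathrm{OPT})-1$. Exponentiating proves the lemma. ∎

**Proof of Theorem 3.7.** Add objects with zero error until $n$ is a power of two, and assume $C\le n$. Let $V_i(c,s)$ be the best winning probability just before object $i$, with $c$ cleanings left and current sum $s$. Then $V_{n+1}(c,s)=\mathbf 1[s>\tau]$ and

$$V_i(c,s)=\max\big\{V_{i+1}(c,s),\ \mathbf E\,V_{i+1}(c-1,s+Y_i)\big\},$$

where the second option requires $c\ge1$. Each $V_i(c,\cdot)$ is a non-decreasing step function whose nonzero values are at least $2^{-N}$.

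Evaluate this recurrence on step functions. After each stage, round every nonzero value up to the nearest integer power of $1+1/n$. Each rounded function has $O(nN)$ steps. Each breakpoint is $\tau$ minus a sum of at most one support value per object, so it has polynomially many bits. The computation therefore takes polynomial time.

The result $\widetilde V=\widetilde V_1(C,0)$ satisfies $V\le\widetilde V\le(1+1/n)^nV\le3V$. By Lemma 3.6,

$$\mathrm{OPT}\le\widetilde V\le9(nK)^r\cdot\mathrm{OPT}.$$

It remains to scale $\widetilde V$ down without knowing $K$. Let $\widetilde L=2+\ln(1/\widetilde V)\le L$. The display gives $L\le\widetilde L+O(r\log(nL))$, which implies $L=O(\widetilde L+n)$. So we can compute an integer $\widetilde K\ge K$ with $\widetilde K\le(nL)^{O(1)}$. The number $\widetilde V/(9(n\widetilde K)^r)$ is the required estimate. ∎
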